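# The Value of Sequential Sampling for Distributed Robust Linear Programming in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ processors that must agree on a solution of a feasible uncertain linear program in $d$ variables. Each node accesses its own constraints only by random sampling. The common point must cost no more than the robust optimum and, with high confidence, violate the constraints of each node with probability at most $\varepsilon\le 1/2$. The scenario approach draws about $d/\varepsilon$ samples per node at once, whereas schemes such as Randomized Constraints Consensus alternate sampling and optimization. We determine how many samples this alternation can save in large networks. If $\min\{n,d\}\ge 34r$, every algorithm with $r$ sampling stages and confidence $3/4$ needs $nd/(384\,r\varepsilon)$ samples. We also give an algorithm that outputs a weighted average of $r$ scenario solutions. Together, the results show that the optimal number of samples is $(n/\varepsilon)(1+d/r)$, up to logarithmic factors, when $n\ge\max\{34r,r^2\}$, and for every $r$ when $n\ge d^2$. Only samples and stages are counted; communication and computation are unrestricted.

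## 1. Introduction

Random sampling is a standard way of handling constraints that depend on uncertain parameters in an arbitrary manner. In the scenario approach (Calafiore and Campi, 2005; Campi and Garatti, 2008), about $d/\varepsilon$ samples give violation probability $\varepsilon$ in dimension $d$. In Schildbach et al. (2013) the approach is extended to several chance constraints, and in Margellos et al. (2018) to agents with private samples. Without further structure, these methods charge the full dimension $d$ to each of the $n$ agents, and all samples are drawn in advance.

In Chamanbaz et al. (2017), the constraints consensus algorithm of Notarstefano and Bullo (2011) is combined with sequential verification; see Chamanbaz et al. (2019) for a mixed-integer extension. Each node certifies its own accuracy level with a test whose size does not depend explicitly on $d$. Avoiding a large initial sample is presented as one of the advantages of this Randomized Constraints Consensus algorithm. The total number of samples is not estimated, and it is natural to ask how small it can be for any scheme of this kind.

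The closest results come from collaborative learning, where one predictor must be accurate on $n$ distributions. For a realizable class of VC dimension $d$, adaptive sampling reduces the total to $\widetilde O((n+d)/\varepsilon)$ (Blum et al., 2017; Chen et al., 2018; Nguyen and Zakynthinou, 2018). In Haghtalab et al. (2025), $r=O(\log n)$ rounds are shown to suffice with $\widetilde O((n^{2/r}d+n)/\varepsilon)$ samples, and a lower bound $\widetilde\Omega(n^{1/r}d/r)$ is proved using parity functions. These algorithms return combinations of hypotheses, such as majority votes. In our setting this would be a list of points, most of which satisfy a random constraint, and such a list is not a decision that can be implemented. In Zhang et al. (2024), a single hypothesis is shown to require $\Omega(nd/\varepsilon^2)$ samples for some classes in the agnostic setting. That result does not concern feasible linear programs or the number of rounds.

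The main contribution of this paper is the trade-off between samples and sampling stages when the output is a single point. It has three parts.

First, $r$ stages save at most a factor of order $r$ over the scenario approach, provided $\min\{n,d\}\ge34r$. This holds for every algorithm and every communication graph.

Second, a factor $r$ can indeed be saved, up to logarithms, for every $r\le\min\{d,\sqrt n\}$. The algorithm averages $r$ scenario solutions, each of which may be unacceptable to some node.

Third, agreeing on one point is much more sequential than voting. For $n\ge d^2$, the bound of Haghtalab et al. reaches $\widetilde O(n/\varepsilon)$ samples in four rounds. For a single point, $d$ stages are necessary and sufficient, up to logarithms.

Section 2 defines the sampling model, and Section 3 presents the algorithm. Section 4 states and proves the lower and upper bounds.

## 2. Problem Formulation

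The network has to solve

$$
\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad \theta\in\mathcal H^i(q),\quad \forall q\in\mathbb Q,\ i=1,\dots,n. \tag{1}
$$

The bounded polytope $\Theta\subset\mathbb R^d$ and the vector $c$ are known to all nodes. The set $\mathcal H^i(q)$ is defined by a collection $H^i(q)$ of at most $m$ linear inequalities, measurable in $q$. As in Chamanbaz et al. (2017), we take $m\ge d$.

**Assumption 1 (Feasibility).** Problem (1) is feasible. Its optimal cost is denoted by $J^*$.

**Assumption 2 (Local sampling).** Node $i$ accesses its constraints only by drawing independent samples $q$ from a probability measure $\mathbb P$ and observing $q$ and $H^i(q)$. Samples of different nodes are independent.

Let $V_i(\theta)=\mathbb P\{q:\theta\notin\mathcal H^i(q)\}$. A point $\theta\in\Theta$ is an *$\varepsilon$-solution* if

$$
c^T\theta\le J^*\qquad\text{and}\qquad V_i(\theta)\le\varepsilon,\quad i=1,\dots,n. \tag{2}
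$$

This is the node-by-node specification of Randomized Constraints Consensus with all local levels equal to $\varepsilon$. The joint guarantee in Theorem 1 of Chamanbaz et al. (2017) is deduced from it by a union bound. Our lower bounds concern (2), not that weaker consequence.

An *$r$-stage algorithm* works as follows. In each stage, every node draws samples until it decides to stop. This decision may depend on its own samples, on all samples drawn by any node in earlier stages, and on common random bits. After stage $r$, the output is an arbitrary function of all samples and random bits. The rules are defined for all possible data.

The scenario approach has one stage. A distributed algorithm obeying Assumption 2 and running for $r$ communication rounds, on any sequence of graphs, has at most $r$ stages.

Fix $n,d,m,\varepsilon,\delta$. We denote by $S^*(r)$ the least $S$ for which some $r$-stage algorithm draws at most $S$ samples in total and, on every instance, returns an $\varepsilon$-solution with probability at least $1-\delta$.

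**Notation.** The slack of an inequality $a^T\theta\le b$ is $s(\theta)=b-a^T\theta$, and $s^\pm=\max\{\pm s,0\}$. A point *satisfies* a sample $q$ of node $i$ if it lies in $\mathcal H^i(q)$, and *violates* it otherwise. Vector inequalities are coordinatewise. In our results, a tilde hides powers of $\log(mn/(\varepsilon\delta))$.

## 3. Doubling and Mixing

The algorithm computes one scenario solution $\theta_\rho$ in each stage $\rho$. A node that has seen too many violations *rejects* the current candidate and starts a new *epoch*, in which it uses twice as many samples. Every candidate may be rejected by some node, so the final step mixes the candidates. The doubling is in the spirit of Clarkson (1995). Keeping a verification sample until it causes a rejection is related to Blum and Hardt (2015).

Set

$$
\kappa=\lceil\log_2(1+r^2)\rceil,\qquad N=\Big\lceil\frac{6\kappa\beta}{\varepsilon}\Big\rceil,\qquad D=\frac{r\beta}{4\kappa^2},
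$$

where $\beta$ is the least positive integer for which

$$
\beta\ge4\ln\frac{4n(\kappa+1)}{\delta},\qquad
D\ge d\log_2(12mnr^2N)+\log_2\frac{2(\kappa+1)}{\delta}. \tag{3}
$$

We first describe the mixing weights. For $\lambda\in[0,\infty)^r$, let $E_{i,\rho}(\lambda)$ be the set of $q$ for which some inequality in $H^i(q)$ has a slack satisfying

$$
\kappa\,\lambda_\rho\, s^-(\theta_\rho)>\sum_{\tau=1}^r\lambda_\tau\, s^+(\theta_\tau). \tag{4}
$$

In words, the other candidates do not safely compensate the violation committed by $\theta_\rho$. When (4) holds, the term $\tau=\rho$ on the right vanishes. This gives the following property.

> **(M)** The set $E_{i,\rho}(\lambda)$ is invariant under positive scaling of $\lambda$ and is empty if $\lambda_\rho=0$. If $\mu\ge\lambda$ and $\mu_\rho=\lambda_\rho$, then $E_{i,\rho}(\mu)\subseteq E_{i,\rho}(\lambda)$.

Each rejection of a candidate $\theta_\rho$ by a node $i$ defines a *test* $(i,\rho)$. It uses $N$ calibration samples reserved for the epoch that this rejection ends. A vector $\lambda$ *passes* the test if at most $\beta$ of them lie in $E_{i,\rho}(\lambda)$.

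The vectors passing a test form a closed set containing $0$. By (M), this set is also closed under coordinatewise maxima. Hence, among the vectors of a box $[0,b_1]\times\dots\times[0,b_r]$ that pass any given collection of tests, there is a greatest one: the maximizer of the sum of the coordinates.

**Algorithm 1 (Doubling and Mixing)**

**Input:** $r,\varepsilon,\delta$. **Output:** $\theta_{\rm sol}$.

**Initialization:** Every node starts epoch $0$. Set $W=0$.

**Evolution:** For $\rho=1,\dots,r$:

1. **Sampling.** Each node that has just started an epoch $e$ draws three fresh batches: $2^eN$ *design* samples, $2^eN$ *verification* samples and $N$ *calibration* samples.
2. **Optimization.** Let $\theta_\rho$ minimize $c^T\theta$ over $\Theta$, subject to all design samples drawn so far by all nodes. Break ties lexicographically.
3. **Verification.** Each node, in its current epoch $e$, counts the samples of its current verification batch violated by at least one candidate of this epoch. If the count exceeds $2^e\beta$, it rejects $\theta_\rho$, adds $2^e$ to $W$ and starts epoch $e+1$.
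4. If $W>r^2/4$, abort.

**Mixing:** Let $\lambda^*$ be the greatest vector in $[0,1]^r$ that passes all tests. If $\lambda^*=0$, abort. Otherwise return

$$
\theta_{\rm sol}=\frac{\sum_\rho\lambda^*_\rho\theta_\rho}{\sum_\rho\lambda^*_\rho}.
$$

**Remark 1 (Communication and computation).** Suppose the union of any $L$ consecutive communication graphs is strongly connected. Then the samples of a stage can be flooded in $nL$ rounds. Unlike Randomized Constraints Consensus, Algorithm 1 does not keep messages or linear programs at a fixed size. The vector $\lambda^*$ can be found by finitely many linear programs, one for each choice of the samples discarded in the tests. We do not claim polynomial running time.

## 4. Analysis of the Sample Complexity

**Theorem 1.** Let Assumptions 1 and 2 hold, with $m\ge d$, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$. Then the following statements hold for every integer $r\ge1$.

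**(i)** If $\min\{n,d\}\ge34r$, then

$$
S^*(r)\ge\frac{nd}{384\,r\,\varepsilon}.
$$

**(ii)** For all $n$ and $d$, $\;S^*(r)\ge n/(4\varepsilon)$.

**(iii)** Algorithm 1 returns an $\varepsilon$-solution with probability at least $1-\delta$. It draws at most $(3n+2r^2)N$ samples, where

$$
N=O\Big(\frac1\varepsilon\Big(1+\frac dr\Big)\log^3(2r)\,\log\frac{mnr}{\varepsilon\delta}\Big).
$$

**(iv)** If $n\ge\max\{34r,r^2\}$, or if $n\ge d^2$, then

$$
S^*(r)=\widetilde\Theta\Big(\frac n\varepsilon\Big(1+\frac dr\Big)\Big).
$$

### Proof of first statement

We combine pointer chasing (Papadimitriou and Sipser, 1984) with polynomial secret sharing (Shamir, 1979). Each node hides the name of another node and reveals it only after about $d/(r\varepsilon)$ samples. Every $\varepsilon$-solution displays the end of a long chain of these names.

*Step 1: the instances.* Put $\ell=16r$ and $k=\lfloor d/\ell\rfloor\ge2$. The decision vector consists of blocks $x^1,\dots,x^\ell\in\mathbb R^k$, and any remaining coordinates are unused. For $x=(x_0,\dots,x_{k-1})$ write

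$$
x[u]=\sum_{a=0}^{k-1}x_au^a,\qquad g_i(x)=x_1-2ix_0+i^2 .
$$

Let $x^0$ be the constant vector $(1,1,0,\dots,0)$.

Choose a uniformly random cyclic permutation $\pi$ of $\{1,\dots,n\}$. Assign to node $i$ the hidden vector

$$
f_i=(\pi(i),\pi(i)^2,z_i).
$$

The masks $z_i$ are independent of each other and of $\pi$, and uniform on $(\Delta^{-1}\mathbb Z\cap[-Z,Z])^{k-2}$. The integers $\Delta$ and $Z$ are fixed in Step 2. Let $\Theta$ be a box in which each block can equal any possible $f_i$. Let $\Gamma\ge2|f_i[u]|$ for all possible $f_i$ and all $u\in\{1,\dots,2k\}$. The cost $c$ is arbitrary.

Take $\mathbb Q=\{0,1,\dots,2k\}$, with mass $\varepsilon/k$ on each nonzero value. The sample $0$ imposes no constraint. For $u\ne0$, the collection $H^i(u)$ is

$$
\big|x^j[u]-f_i[u]\big|\le\Gamma\,g_i(x^{j-1}),\qquad j=1,\dots,\ell. \tag{5}
$$

These are $2\ell\le m$ linear inequalities. They depend on the instance only through the *share* $f_i[u]$.

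Define $i_0=1$ and $i_j=\pi(i_{j-1})$. At the point with $x^j=f_{i_{j-1}}$ for all $j$, we have $g_i(x^{j-1})=(i_{j-1}-i)^2$. Thus (5) reads $0\le0$ for $i=i_{j-1}$, and its right side is at least $\Gamma$ for every other $i$. The instance is therefore feasible.

Conversely, consider any $\varepsilon$-solution. At each node it satisfies (5) for at least $k$ nonzero values of $u$. If $x^{j-1}$ begins with $(i_{j-1},i_{j-1}^2)$, the constraints of node $i_{j-1}$ give $x^j[u]=f_{i_{j-1}}[u]$ at $k$ points. Hence $x^j=f_{i_{j-1}}$. By induction,

$$
x^\ell_0=i_\ell. \tag{6}
$$

*Step 2: few shares reveal almost nothing.* Fix in advance the infinite sample sequence of each node. Let $u_1,\dots,u_{k-2}$ be the first $k-2$ distinct nonzero values in the sequence of node $i$. The matrix $A_i=(u_b^a)$, with $1\le b\le k-2$ and $2\le a\le k-1$, is an invertible scaled Vandermonde matrix. The corresponding shares form the vector

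$$
A_i(z_i+v_i),\qquad v_i=A_i^{-1}\big(\pi(i)+\pi(i)^2u_b\big)_{b}.
$$

The vector $v_i$ ranges over a finite set of rational vectors that does not depend on $\Delta$ or $Z$. Let $\Delta$ be a common denominator. Then take $Z$ so large that, for each vector $v$ in this set, the laws of $z_i+v$ and $z_i$ are within $1/(16n)$ in total variation.

Let $Y$ consist of all sample sequences and these first $k-2$ shares of every node. Replacing each $A_i(z_i+v_i)$ by $A_iz_i$ changes the law of $(\pi,Y)$ by at most $1/16$ in total variation. It also makes $Y$ independent of $\pi$. We call the new law the *ideal law*. For $k=2$ the two laws coincide.

The pair $(\pi(i),Y)$ determines $f_i$. The whole run of an algorithm is therefore a function of $\pi$, $Y$ and the random bits, and we may analyze it under the ideal law.

*Step 3: following the chain.* Call a node *open* once it has drawn $k-1$ distinct nonzero values. Let $\mathcal E$ be the event that at most $n/2$ nodes are opened and the output satisfies (6).

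Work under the ideal law, and fix $Y$ and the random bits. Until a node is open, its observations are determined by $Y$. Hence the set of nodes opened in a stage is determined by the values of $\pi$ at nodes opened in earlier stages. The algorithm thus becomes a deterministic procedure that queries $\pi$ in $r$ batches and then guesses $i_\ell$. To bound the probability of $\mathcal E$, we may stop all queries before any batch that would bring their number above $n/2$.

The known values of $\pi$ partition the nodes into at least $n/2$ directed paths, each ending at an unqueried node. Given the answers so far, the cyclic order of these paths is uniform. Call the path containing node $1$ the *head*. Let $h_\rho$ be the least $j$ such that $i_j$ is unqueried after batch $\rho$, so that $h_0=0$.

Consider the paths just before batch $\rho$, and mark those whose last node is queried in this batch. At least $n/2$ paths are unmarked. If the head is unmarked, then $h_\rho=h_{\rho-1}$. Otherwise, $h_\rho-h_{\rho-1}$ is the number of nodes in the paths following the head, up to and including the first unmarked one. A given path is counted only if it precedes all other unmarked paths, which has probability at most $2/n$. The paths contain at most $n$ nodes, so $\mathbb E[h_\rho-h_{\rho-1}]\le2$. By Markov's inequality,

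$$
\Pr\{h_r\ge\ell\}\le 2r/\ell=1/8.
$$

Suppose now that $h_r<\ell$. A node of the head lies either at most $h_r$ steps after node $1$, or at least $n/2>\ell$ steps after it. A guess in the head is therefore wrong.

If the guess lies in another path, condition on the cyclic order of all remaining paths. The path of the guess is inserted uniformly into one of at least $n/2-1$ gaps. At most one gap places the guess exactly $\ell$ steps after node $1$. The guess is thus right with probability at most $2/(n-2)\le1/16$.

Returning to the true law, we obtain

$$
\Pr(\mathcal E)\le\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac14.
$$

*Step 4: counting samples.* A correct algorithm satisfies (6) with probability at least $3/4$. It therefore opens more than $n/2$ nodes with probability at least $1/2$. The expected number of nonzero samples is then at least $(k-1)n/4$.

List the draws stage by stage, and node by node within a stage. Given the past, each draw is nonzero with probability $2\varepsilon$. With budget $S$, the same expectation is thus at most $2\varepsilon S$. Finally, $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$, so $k-1\ge d/(48r)$. Hence

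$$
S\ge\frac{(k-1)n}{8\varepsilon}\ge\frac{nd}{384\,r\varepsilon}.
$$

### Proof of second statement

This is a standard hidden-node argument. Take $\Theta=[-1,1]^d$, and choose a node $i^*$ and a sign $\sigma$ uniformly at random. On a fixed set of probability $2\varepsilon$, node $i^*$ imposes that $\sigma$ times the first coordinate of $\theta$ be at least $1$. There are no other constraints. Every $\varepsilon$-solution identifies $\sigma$.

Until this constraint is observed, the run coincides with the run on the unconstrained instance. In that run, node $i^*$ draws at most $S/n$ samples on average. The constraint is therefore observed with probability $p\le2\varepsilon S/n$. If it is not observed, the output is independent of $\sigma$. Thus $3/4\le p+(1-p)/2$, which gives $S\ge n/(4\varepsilon)$.

### Proof of third statement

As long as $W\le r^2/4$, a node with $j$ rejections has $2^j-1\le r^2/4$, so $j\le\kappa$. A rejection in epoch $e$ causes at most $(2^{e+2}+1)N\le5\cdot2^eN$ new draws. The total is therefore at most $3nN+5r^2N/4$.

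Let $\Lambda=\log(mnr/(\varepsilon\delta))$. For $\beta=\lceil C(1+\kappa^2d/r)\Lambda\rceil$ we have $D\ge Cd\Lambda/4$ and $\log N=O(\Lambda+\log C)$. So (3) holds for a large absolute constant $C$, which gives the stated order of $N$.

For correctness, imagine that the batches of all nodes for all epochs $e=0,\dots,\kappa$ are generated in advance.

*Step 1: few violations.* We claim that, with probability at least $1-\delta/2$, both of the following hold.

- **(a)** At every stage, each point satisfying all design samples drawn so far violates fewer than $D$ of the verification samples drawn so far.
- **(b)** For each $e<\kappa$, each point satisfying all design samples of epoch $0$ violates fewer than $D$ of the calibration samples of epoch $e$, counted over all nodes.

We use the symmetrization argument of Vapnik and Chervonenkis (1971). Since $2^\kappa\le2r^2$, all batches together contain $M<12mnr^2N$ inequalities. The points of $\mathbb R^d$ realize at most

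$$
\sum_{j\le d}\binom Mj\le(12mnr^2N)^d
$$

patterns of satisfied and violated inequalities. Indeed, after a small relaxation of the inequalities, each pattern is realized by an open cell of an arrangement of at most $M$ hyperplanes.

For (a), pair each design sample with a verification sample of the same node and epoch. Condition on the unordered pairs. A fair coin, tossed when a pair is drawn, decides which member is the design sample. The choice of the next pair to be drawn depends only on earlier coins.

Fix a pattern, and say that a pair is *hit* if the pattern violates at least one of its members. If this pattern contradicts (a), then the first $\lceil D\rceil$ hit pairs drawn all have a satisfied design member. Each does so with conditional probability at most $1/2$. Hence (a) fails with probability at most $(12mnr^2N)^d2^{-D}$.

The same bound holds for each $e$ in (b), by pairing the design samples of epoch $0$ with the calibration samples of epoch $e$. The claim follows from (3).

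*Step 2: under (a), the evolution does not abort.* A rejection in epoch $e$ accounts for more than $2^e\beta$ violated verification samples, and different rejections use different batches. Each candidate violates fewer than $D$ of the verification samples present at its stage. Thus $\beta W<rD$, so $W<r^2/(4\kappa^2)\le r^2/4$.

*Step 3: under (a) and (b), $\lambda^*\ne0$.* Suppose otherwise. Then every vector of the standard simplex fails some test. Let $F_\rho$ be the set of vectors of the simplex that fail a test of the form $(i,\rho)$. These sets are relatively open and cover the simplex. Moreover, $F_\rho\subseteq\{\lambda:\lambda_\rho>0\}$ by (M).

We use the theorem of Knaster, Kuratowski and Mazurkiewicz (1929): closed subsets $C_1,\dots,C_r$ of the simplex have a common point if, for every index set $J$, the face with vertex set $J$ lies in $\bigcup_{\rho\in J}C_\rho$. By compactness, our open cover can be shrunk to a closed cover with $C_\rho\subseteq F_\rho$, and this cover satisfies the hypothesis. Hence some $\lambda$ lies in every $F_\rho$.

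All coordinates of this $\lambda$ are positive. Different tests use different batches, so more than $r\beta$ calibration samples satisfy (4), each for the stage of its own test.

Choose a random set $\Sigma\subseteq\{1,\dots,r\}$ by including each stage independently with probability $1/(2\kappa)$. For $\Sigma\ne\emptyset$, put

$$
\theta_\Sigma=\frac{\sum_{\tau\in\Sigma}\lambda_\tau\theta_\tau}{\sum_{\tau\in\Sigma}\lambda_\tau}.
$$

Take one of the calibration samples above, with its stage $\rho$ and a slack $s$ satisfying (4). Since $s^+(\theta_\rho)=0$,

$$
\mathbb E\Big[\sum_{\tau\in\Sigma}\lambda_\tau s^+(\theta_\tau)\ \Big|\ \rho\in\Sigma\Big]
=\frac1{2\kappa}\sum_\tau\lambda_\tau s^+(\theta_\tau)<\frac12\lambda_\rho s^-(\theta_\rho).
$$

By Markov's inequality, the random sum is smaller than $\lambda_\rho s^-(\theta_\rho)$ with conditional probability at least $1/2$. In that case $s(\theta_\Sigma)<0$. The sample is therefore violated with probability at least $1/(4\kappa)$.

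It follows that some $\theta_\Sigma$ violates more than $r\beta/(4\kappa)=\kappa D$ calibration samples, all from epochs $e<\kappa$. But $\theta_\Sigma$ is a convex combination of candidates, so it satisfies all design samples of epoch $0$. This contradicts (b).

*Step 4: a bound for nested events.* Let $(A_y)$ be fixed events, indexed by a subset of $\mathbb R$ and increasing in $y$. Draw $T$ independent samples, and let $b>0$. Except with probability $\exp(-b/4)$,

$$
\text{every }A_y\text{ containing at most }b\text{ samples has }\ \mathbb P(A_y)\le 2b/T. \tag{7}
$$

For a single event of probability greater than $2b/T$, this is the Chernoff bound $\Pr\{X\le\mathbb EX/2\}\le\exp(-\mathbb EX/8)$. Among the indices of such events, choose a nonincreasing sequence that eventually lies at or below each of them. The failure events increase along this sequence, so their union obeys the same bound.

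*Step 5: candidates that a node accepts.* Fix a node $i$ and an epoch $e$. Consider the modified run in which node $i$ never rejects during epoch $e$. This run is independent of the verification batch of that epoch. It produces the same candidates as the true run until the true rejection, if there is one.

In the modified run, let $A_j$ be the set of $q$ for which one of the first $j$ candidates of the epoch lies outside $\mathcal H^i(q)$. These sets are nested. Apply (7) with $T=2^eN$ and $b=2^e\beta$. Except with probability $\exp(-\beta/4)$, the candidates that node $i$ accepts in this epoch together violate a set of measure at most $2\beta/N$.

Let $I_i$ be the set of stages at which node $i$ rejects. By (3) and a union bound, except with probability $\delta/4$, a completed run satisfies

$$
\mathbb P\{q:\theta_\rho\notin\mathcal H^i(q)\text{ for some }\rho\notin I_i\}\le\frac{2(\kappa+1)\beta}{N}\qquad\text{for all } i. \tag{8}
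$$

*Step 6: candidates that a node rejects.* The vector $\lambda^*$ has $r$ coordinates and depends on the calibration samples. Since $\beta$ may be much smaller than $r$, a uniform bound over all weights would not suffice. We show instead that each batch affects $\lambda^*$ through only one parameter.

Fix a node $i$ and an epoch $e<\kappa$, and condition on all samples except the calibration batch of that epoch. This determines the candidates, the rejections and all other tests. Suppose the epoch ends with a rejection at stage $\rho$.

For $y\in(0,1]$, let $\lambda(y)$ be the greatest vector in $[0,1]^r$ that has $\lambda_\rho\le y$ and passes all tests other than $(i,\rho)$. For those $y$ with $\lambda(y)_\rho=y$, put $A_y=E_{i,\rho}(\lambda(y))$. This family does not depend on the omitted batch.

The family is nested. Let $y'<y$ be two of its indices. By scale invariance, $(y'/y)\lambda(y)$ passes all other tests, so

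$$
\lambda(y')\ge(y'/y)\,\lambda(y),
$$

with equality in coordinate $\rho$. Property (M) gives $A_{y'}\subseteq A_y$.

Now suppose that $y=\lambda^*_\rho>0$. Then $\lambda(y)\ge\lambda^*$, with equality in coordinate $\rho$. By (M), the vector $\lambda(y)$ also passes test $(i,\rho)$. Maximality of $\lambda^*$ gives $\lambda(y)=\lambda^*$.

Hence $E_{i,\rho}(\lambda^*)$ is either empty or a member of the nested family, and it contains at most $\beta$ samples of the batch. Apply (7) with $T=N$ and $b=\beta$. By (3) and a union bound, except with probability $\delta/4$, a completed run satisfies

$$
\mathbb P\big(E_{i,\rho}(\lambda^*)\big)\le\frac{2\beta}N\qquad\text{for all } i\text{ and all }\rho\in I_i. \tag{9}
$$

*Step 7: conclusion.* With probability at least $1-\delta$, the algorithm does not abort and both (8) and (9) hold. Fix a node $i$, and take $q$ outside the sets in (8) and (9). For every inequality of $H^i(q)$,

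$$
\sum_\rho\lambda^*_\rho s^-(\theta_\rho)=\sum_{\rho\in I_i}\lambda^*_\rho s^-(\theta_\rho)\le\frac{|I_i|}{\kappa}\sum_\tau\lambda^*_\tau s^+(\theta_\tau)\le\sum_\tau\lambda^*_\tau s^+(\theta_\tau).
$$

Thus $\theta_{\rm sol}\in\mathcal H^i(q)$, and

$$
V_i(\theta_{\rm sol})\le\frac{2(2\kappa+1)\beta}N\le\varepsilon.
$$

Each candidate solves a relaxation of (1), so it lies in $\Theta$ and costs at most $J^*$. The same is true of their convex combination $\theta_{\rm sol}$.

### Proof of fourth statement

For the upper bound, run Algorithm 1 with $r'=\min\{r,d\}$ stages. Under either hypothesis, $r'^2\le n$. Since $1+d/r'\le2(1+d/r)$, statement (iii) gives the claim.

For the lower bound, suppose first that $d\ge34r$. Either hypothesis then gives $n\ge34r$, and (i) applies. If $d<34r$, then $1+d/r<35$, and (ii) applies. ∎

**Remark 2 (Non-degeneracy).** Statement (i) does not depend on degeneracy. Only finitely many inequalities occur in the family of instances used in its proof. Relax each of them, and each facet of $\Theta$, by its own small generic amount, and choose $c$ generically. Every subproblem over $\Theta$ then has a unique minimizer with exactly $d$ active inequalities. The perturbed samples are functions of the original ones, so they reveal nothing more. By compactness, for small enough perturbations every $\varepsilon$-solution has $|x_0^\ell-i_\ell|<1/2$. The proof applies after rounding this coordinate.

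## 5. Conclusions

We determined, up to logarithmic factors, how many samples a sequential scheme can save in a large network when every node needs its own probabilistic guarantee. For $n\ge d^2$, the optimal average number of samples per node with $r$ stages is $\widetilde\Theta((1+d/r)/\varepsilon)$. The dimension-free size of one verification test of Randomized Constraints Consensus can thus be attained, up to logarithms, as the average total per node. Doing so takes about $d$ stages, and no change in the constraints exchanged or in the network topology can reduce this number.

Two questions remain open here. Our bounds need not match when $n<d^2$ and $r>\sqrt n$. We also do not know whether the optimal trade-off can be achieved with messages and local programs of fixed size.
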